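# PRIVATE TRAINING FOR ANY MONOTONE FAIRNESS CRITERION: A NEAR-OPTIMAL SAMPLING FRAMEWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fairness-aware sampling steers differentially private (DP) training by changing how often each record is used. It is unclear which fairness criteria such a sampler can optimize, and how much privacy the steering consumes. We answer both questions for convex Lipschitz losses. Call a criterion *monotone* if lowering individual losses never makes it worse. It may be non-convex and may involve any number of overlapping groups. Let $d$ be the dimension, $m$ the smallest protected group size, and $N=m\epsilon$. We show that one exponentiated-gradient sampler globally minimizes every monotone criterion of sensitivity $1/m$, with error $\tilde O(\sqrt d/N+N^{-1/3})$. The first term is the cost of ordinary DP gradients, so the surcharge for fairness is dimension-free. The minimax error is $\tilde\Theta(\sqrt d/N+\min\{d/N,N^{-1/3}\})$. Monotonicity is essential: minimizing the loss gap between just two groups costs $\Omega(\min\{1,d/N\})$. The results are information-theoretic.

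## 1 INTRODUCTION

Training with DP gradients (Abadi et al., 2016) can harm some groups more than others. The FDPG framework (Anonymous) responds with a sampler that updates group probabilities by exponentiated gradient ascent. Its privacy analysis charges for the largest sampling probability and treats the statistics that drive the sampler as a negligible expense. That paper also suggests, in its Appendix D.4, that the sampler is flexible enough to serve other fairness notions.

This suggestion reaches well beyond existing theory. Even for convex losses, criteria built from error probabilities, or from quantiles across groups, are non-convex in the model. The general tool for minimizing them privately is the exponential mechanism. It needs groups of size proportional to $d$, whereas DP gradients need only $\sqrt d$.

We therefore ask:

*Which fairness criteria can a private sampler optimize? Is the privacy cost of steering it really negligible?*

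Our contributions are as follows.

- We prove that steering costs $\Omega(\min\{d/N,N^{-1/3}\})$, even if only the protected attributes are private. For a non-monotone parity gap the cost is $\Omega(\min\{1,d/N\})$.
- We give a sampler that matches a hidden target model on all large groups at once, using only noisy *advice* about the target.
- We construct private advice for an almost optimal target of any monotone criterion. This gives error $\tilde O(\sqrt d/N+N^{-1/3})$ and determines the minimax rate up to logarithms.

## 2 RELATED WORK

**DP Gradients:** The optimal error for an average of convex Lipschitz losses is $\tilde\Theta(\sqrt d/N)$ (Bassily et al., 2014). The exponential mechanism (McSherry & Talwar, 2007) gives $\tilde O(d/N)$ without convexity. To our knowledge, this was the best bound covering all the criteria studied here. Random projections remove the dimension for linear predictors (Nguyen et al., 2020; Bassily et al., 2022), but they rely on each loss being a function of an inner product.

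**DP Gradients and Fairness:** Zhou & Bassily (2024) and Bassily et al. (2024) obtain near-optimal rates for convex worst-group risk over disjoint groups. Cairney-Leeming et al. (2026) give a practical sampler for that problem. For non-convex constrained or robust objectives, Yaghini et al. (2025) and Xu et al. (2026) study stationarity rather than global optimality. Jagielski et al. (2019) study privacy of the protected attribute alone, and Ghazi et al. (2024) give dimension-free rates for convex objectives with partly public features.

**Techniques:** Capped multiplicative weights are an established privacy tool (Hsu et al., 2014; Bun et al., 2020). Our advice density is a penalized normalized maximum likelihood (Shtarkov, 1987). We also use stability of non-expansive updates (Hardt et al., 2016), fingerprinting (Bun et al., 2014; 2017), and the convex bump functions of Feldman (2016).

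## 3 PRELIMINARY

Let $\|\cdot\|$ be the $\ell_2$ norm. Models lie in a compact convex set $X\subset\mathbb R^d$ that contains $0$ and has diameter at most $1$. A dataset $D$ has $n$ records. Record $i$ consists of protected attributes and a convex $1$-Lipschitz loss $f_i:\mathbb R^d\to\mathbb R$. We write $f(x)=(f_i(x))_{i\le n}$, and $\nabla f_i$ is the subgradient of least norm.

Fix an integer $1\le m\le n$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, and put $N=m\epsilon$. Tildes hide powers of $\log(n/\delta)$.

**Definition 1 (Differential Privacy).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(D)\in E)\le e^\epsilon\Pr(\mathcal M(D')\in E)+\delta$ for all events $E$ and all $D,D'$ that differ in one record. It is *attribute-DP* if this is required only when $D$ and $D'$ have the same losses.

**Definition 2 (Harm).** Let $P=\{w\in[0,1/m]^n:\sum_iw_i\le1\}$ and $\operatorname{top}(v)=\max_{w\in P}\langle w,v\rangle$. The harm of $x$ relative to $y$ is

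$$V_D(x,y)=\operatorname{top}\big(f(x)-f(y)\big).$$

Thus $V_D(x,y)$ bounds the increase in average loss of every set of at least $m$ records. It is nonnegative, convex in $x$, and $1$-Lipschitz in each argument. It satisfies the triangle inequality and $V_D(y,y)=0$. Replacing one record changes it by at most $1/m$.

**Definition 3 (Monotone Criterion).** A family of functions $\Phi_D:X\to\mathbb R$ is a monotone criterion if, for all $x,y\in X$ and all neighboring $D,D'$,

$$\Phi_D(x)\le\Phi_D(y)+V_D(x,y),\qquad |\Phi_D(x)-\Phi_{D'}(x)|\le 1/m. \tag{1}$$

The *error* of an output $\hat x\in X$ is $\mathbb E\,\Phi_D(\hat x)-\Phi_D^*$, where $\Phi_D^*=\min_X\Phi_D$.

By (1), $\Phi_D$ is $1$-Lipschitz and every error is at most $1$.

For examples, take a nondecreasing $1$-Lipschitz function $\varphi:\mathbb R\to[0,1]$. For a group $A$ defined by the attributes, let

$$R_A(x)=\frac{\sum_{i\in A}\varphi(f_i(x))}{\max\{|A|,m\}}. \tag{2}$$

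With the cross-entropy loss and $\varphi(t)=(1-e^{-t})_+$, this is the group's error probability under the softmax classifier. Each $R_A$ satisfies (1). So does the maximum, or any quantile, of $R_A-b_A$ over any family of groups with fixed baselines $b_A$. These criteria are generally non-convex.

## 4 PRIVACY COST OF FAIRNESS CRITERIA

In this section $X$ is the ball of radius $1/2$, $n\ge3m$, $N\ge8$ and $\delta\le1/(100m)$. The proofs are in Appendix A.1.

### 4.1 ANALYSIS OF MONOTONE CRITERIA

**Theorem 1.** *There are criteria of the form $\max_AR_A$ for which the following hold.*

*(a) Every $(\epsilon,\delta)$-attribute-DP mechanism has worst-case error $\Omega(\min\{d/N,N^{-1/3}\})$.*

*(b) Every $(\epsilon,\delta)$-DP mechanism has worst-case error $\Omega(\min\{1,\sqrt d/N\})$.*

**Remark 1.** Part (b) is the known cost of DP gradients, included for completeness. In part (a) all gradients are public, so the cost comes entirely from deciding whose gradients to follow.

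### 4.2 ANALYSIS OF PARITY GAPS

**Theorem 2.** *For the criterion $|R_{A_1}-R_{A_2}|$ with two disjoint groups, every $(\epsilon,\delta)$-attribute-DP mechanism has worst-case error $\Omega(\min\{1,d/N\})$.*

**Remark 2.** A parity gap can be reduced by harming the better-off group, so it is not monotone. Theorem 2 shows that convex losses and low sensitivity alone do not allow a polynomial improvement over the exponential mechanism.

## 5 OPTIMIZING ANY MONOTONE CRITERION

The framework has two stages, summarized in Algorithm 1 (Appendix B). The first releases advice about a good model, which itself stays hidden. The second trains a public model from this advice and never consults the criterion. We describe the second stage first.

### 5.1 ADVISED SAMPLING MECHANISM

**Definition 4 (Advice).** A random sequence $\theta=(\theta_1,\dots,\theta_T)$ in $\mathbb R^d$ is advice for $z=z(\theta)\in X$ if, for all measurable $v_t=v_t(\theta_1,\dots,\theta_{t-1})$,

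$$\mathbb E\exp\sum_{t=1}^T\Big(\langle v_t,\theta_t-z\rangle-\tfrac12\|v_t\|^2\Big)\le1. \tag{3}$$

Independent draws from $\mathcal N(z,I)$ are advice for a fixed $z$. The definition also allows $z$ to depend on the whole sequence.

The sampler keeps a score $U_i$ for each record and uses the weights

$$w_i(U)=\min\{1/m,\ \lambda e^{U_i}\}, \tag{4}$$

where $\lambda\le1/n$ is the largest value for which they sum to at most $1$. The cap $1/m$ plays the role of FDPG's largest sampling probability. We use the full-batch form, in which each step takes the sampler's expected gradient.

Start from $x_1=0$ and $U_1=0$. With $g_{t,i}=\nabla f_i(x_t)$ and $w_t=w(U_t)$, iterate

$$G_t=\sum_iw_{t,i}\,g_{t,i},\qquad x_{t+1}=\operatorname{Proj}_X\big(x_t-\eta(G_t+\zeta_t)\big),\qquad U_{t+1,i}=U_{t,i}+\frac{\langle g_{t,i},x_t-\theta_t\rangle}{\sqrt T}. \tag{5}$$

Here the $\zeta_t\sim\mathcal N(0,\sigma^2I)$ are independent and $\eta=(T(1+d\sigma^2))^{-1/2}$. The output is $\bar x=\frac1T\sum_{t\le T}x_t$.

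**Lemma 1.** *If $\theta$ is advice for $z$, then $\mathbb E\,V_D(\bar x,z)=O\big(\log(2n)/\sqrt T+\sigma\sqrt{d/T}\big)$.*

### 5.2 PRIVATE ADVICE STRATEGY

Set

$$J=\Big\lceil\log_2\frac{16(n+1)}\delta\Big\rceil,\quad T=\Big\lfloor\frac{N^{2/3}}{(30J)^2}\Big\rfloor,\quad \alpha=\frac{4J}{\sqrt T},\quad B=5TJ,\quad \beta=\frac{BJ}\alpha. \tag{6}$$

If $T=0$, the bound of Theorem 3 below is trivial and we output $0$. So assume $T\ge1$. Then $2^{-J}\le\min\{\alpha,\delta/4\}$.

**Candidate targets.** Add an idle index $0$ with $f_0\equiv0$. A *step* with index $i$ and size $h$ maps $x$ to

$$\arg\min_{x'\in X}\ hf_i(x')+\tfrac12\|x'-x\|^2.$$

A *path* is a sequence of $JT$ indices in $\{0,\dots,n\}$, split into $J$ levels of length $T$. It is executed from $p_0=0$. Level $j$ uses step size $r_j/\sqrt T$, where $r_j=2^{1-j}$, and ends at a point $p_j$. We call $p_J$ the *endpoint*.

For a distribution $\nu$ on paths, let $z_\nu=\mathbb E_\nu p_J$. Let $u_i(\nu)$ be the expected total size of the steps that use record $i\ge1$.

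**Penalty.** For $y\in X$, let $K_y=\{x\in X:V_D(x,y)\le\alpha\}$, which is compact and convex. Define

$$Q_D(\nu,y)=\mathbb E_\nu\sum_{j=1}^J\Big(32\operatorname{dist}(p_j,K_y)+\|p_j-p_{j-1}\|\Big)+\frac m{\sqrt T}\max_{i\ge1}u_i(\nu). \tag{7}$$

**Advice density.** Let $\ell_\theta(z)=\langle\sum_t\theta_t,z\rangle-\frac T2\|z\|^2$, and define

$$L_D(\theta)=\max_{\nu,y}\big[\ell_\theta(z_\nu)-\beta\,\Phi_D(y)-B\,Q_D(\nu,y)\big]. \tag{8}$$

The first stage draws $\theta$ from the density

$$q_D(\theta)=Z_D^{-1}\exp\Big(L_D(\theta)-\tfrac12\sum_t\|\theta_t\|^2\Big).$$

The normalizer $Z_D$ is finite because $L_D$ grows at most linearly. The objective in (8) is continuous on a compact set (see Lemma 4), so we may fix a measurable choice of maximizer $(\nu,y)$. The hidden target is $z(\theta)=z_\nu$.

**Lemma 2.** *A draw $\theta\sim q_D$ is advice for $z(\theta)$.*

**Lemma 3.** *Drawing $\theta\sim q_D$ is $(\epsilon/2,\delta/2)$-DP, and $\mathbb E\,\Phi_D(z(\theta))\le\Phi_D^*+36\alpha$.*

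**Remark 3.** One record can move a candidate by about $1/(\alpha m)$. Scoring the candidate by $\Phi_D$ directly would therefore inflate the sensitivity by $1/\alpha$. Equation (8) instead scores a free point $y$ and attracts the paths to $K_y$ only weakly. This attraction suffices to halve the distance to $K_y$ at every level.

### 5.3 PRIVACY AND UTILITY ANALYSIS

**Theorem 3.** *Let $\sigma=8\sqrt{T\log(2/\delta)}/N$. For every monotone criterion, Algorithm 1 is $(\epsilon,\delta)$-DP and has error*

$$O\left(\frac{\sqrt{d\log(1/\delta)}}{N}+\frac{\log^2(n/\delta)}{N^{1/3}}\right).$$

*With $\sigma=0$ it is $(\epsilon,\delta)$-attribute-DP and the first term disappears.*

Lemmas 1–3 and Theorem 3 are proved in Appendices A.2–A.5.

## 6 MINIMAX RATES

The exponential mechanism on a $1/N$-net of $X$ has error $O(d\log(3N)/N)$ for any $O(1)$-Lipschitz criterion of sensitivity $O(1/m)$. Combining it with Theorems 1–3 gives Table 1.

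Table 1: Minimax error up to logarithms, under the assumptions of Section 4.

| | $d\le N^{2/3}$ | $N^{2/3}\le d\le N^{4/3}$ | $N^{4/3}\le d\le N^2$ |
|---|---|---|---|
| Average loss, DP (known) | $\sqrt d/N$ | $\sqrt d/N$ | $\sqrt d/N$ |
| Monotone criteria, DP | $d/N$ | $N^{-1/3}$ | $\sqrt d/N$ |
| Monotone criteria, attribute-DP | $d/N$ | $N^{-1/3}$ | $N^{-1/3}$ |
| Parity gap, either model | $d/N$ | $\min\{1,d/N\}$ | $1$ |

Steering can be the dominant privacy cost when $d\ll N^{4/3}$. For larger $d$, every monotone criterion is as cheap as the average loss, up to logarithms. Monotone criteria admit vanishing error until $d$ approaches $N^2$, while the exponential mechanism's guarantee is vacuous from $d\approx N$.

## 7 CONCLUSION

We showed that a capped exponentiated-gradient sampler, given suitable private advice, globally optimizes every monotone fairness criterion of convex losses. The surcharge over DP gradients is $\tilde O(N^{-1/3})$, whatever the dimension and the number of groups. This exponent is optimal, and the conclusion fails for parity gaps.

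The guarantees concern empirical criteria and require each individual loss to be convex. The sampler is efficient, but we do not give an efficient way to draw the advice.

## A THEORETICAL RESULTS

### A.1 PROOFS OF THEOREMS 1 AND 2

All losses below take values in $[0,1]$ on $X$, and $\varphi$ is the identity on $[0,1]$. Unused records belong to no group. Put $r=\lceil1/\epsilon\rceil$, so that $r\le2/\epsilon\le m/4$.

**A testing bound.** Suppose datasets are indexed by $s\in\{\pm1\}^k$, and flipping $s_j$ changes only the attributes of $2r$ records. Let $\hat s_j$ be an attribute-DP guess of $s_j$. Fix the other bits, and let $a_\pm$ be the error probability when $s_j=\pm1$. Group privacy gives $1-a_+\le e^4(a_-+2r\delta)$. Hence $a_++a_-\ge e^{-4}-2r\delta\ge1/100$. For uniform $s$,

$$\mathbb E\,\#\{j:\hat s_j\ne s_j\}\ge k/200. \tag{9}$$

**Proof of Theorem 1(a).** Let $k=\min\{d,\lfloor(N/8)^{2/3}\rfloor\}$ and $M=\lfloor m/k\rfloor$. Then $k^{3/2}r\le m/4$ and $M-r\ge m/(2k)$.

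For each $j\le k$ there are two cells $(j,\pm)$ of $M$ records. Cell $(j,\pm)$ has $M-r$ records with loss $\frac12\pm x_j$. In addition, $r$ records with constant loss $0$ go to cell $(j,s_j)$, and $r$ records with constant loss $1$ go to cell $(j,-s_j)$. A filler cell has $m-kM$ records with loss $\frac12$.

A group consists of the filler and one cell from each pair, so it has exactly $m$ records. Maximizing over the groups gives

$$\Phi_D(x)=\frac12+\frac1m\sum_{j\le k}\Big|(M-r)x_j-\frac{s_jr}2\Big|.$$

The sum vanishes at a point of norm at most $k^{3/2}r/m\le1/4$, so $\Phi_D^*=1/2$. Each coordinate of the output with the wrong sign costs at least $r/(2m)$. By (9), the error is at least $k/(400N)$. ∎

**Proof of Theorem 1(b).** If $\sqrt d<30\epsilon$, part (a) suffices. Otherwise let $k=\min\{m,\lfloor\sqrt d/(30\epsilon)\rfloor\}$.

Draw $\mu$ uniformly from $[-1,1]^d$. Given $\mu$, draw independent $\xi_1,\dots,\xi_k\in\{\pm1\}^d$ with independent coordinates and mean $\mu$, and let $\Xi=\sum_i\xi_i$. Use one group of $m$ records, of which $k$ have loss $\frac12-\langle\xi_i,x\rangle/\sqrt d$ and the rest have loss $\frac12$. The average error is

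$$\frac{\mathbb E\big[\|\Xi\|/2-\langle\Xi,\hat x\rangle\big]}{m\sqrt d},\qquad\text{where}\quad \mathbb E\|\Xi\|\ge\frac{\mathbb E\|\Xi\|^2}{k\sqrt d}\ge\frac{k\sqrt d}3.$$

Let $Y_i=\langle\xi_i-\mu,\hat x\rangle$, so that $|Y_i|\le\sqrt d$. Since $\mathbb E[\mu\mid\xi_1,\dots,\xi_k]=\Xi/(k+2)$, we have $\mathbb E\langle\Xi,\hat x\rangle=\frac{k+2}2\sum_i\mathbb EY_i$.

Define $Y_i'$ like $Y_i$, but run the mechanism with $\xi_i$ resampled. Then $\mathbb EY_i'=0$ and $\mathbb E|Y_i'|\le1/2$. Applying DP to the positive and negative parts gives $\mathbb EY_i\le\epsilon+2\delta\sqrt d$. Therefore

$$\mathbb E\langle\Xi,\hat x\rangle\le\tfrac32k^2(\epsilon+2\delta\sqrt d)\le k\sqrt d/12,$$

and the error is at least $k/(12m)$. ∎

**Proof of Theorem 2.** Let $k=\max\{1,\min\{\lfloor d/12\rfloor,\lfloor N/8\rfloor\}\}$. There are unit vectors $v_c$, $c\in\{\pm1\}^k$, with pairwise inner products at most $1/2$. For $k=1$, take opposite vectors. Otherwise take normalized random sign vectors, which fail with probability at most $4^ke^{-d/8}<1$.

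Put $b_c(x)=(\langle v_c,x\rangle-0.45)_+$, which is at most $0.05$ on $X$. At most one $b_c(x)$ is positive, because $\langle v_c+v_{c'},x\rangle\le\sqrt3/2<0.9$.

For each $j$ and each sign $\varsigma$, create $r$ records with the convex loss $\max_{c:\,c_j=\varsigma}b_c$. Group $A_1$ contains those with $\varsigma=s_j$, together with $m-kr$ records of constant loss $0.05$. Group $A_2$ contains $m$ records of constant loss $0.05$.

The gap vanishes at $v_s/2$. Given an output $x$, let $\hat s$ be the index $c$ with $b_c(x)>0$, or an arbitrary index if there is none. The gap at $x$ is at least $(0.05r/m)\,\#\{j:\hat s_j\ne s_j\}$. Now apply (9). ∎

### A.2 PROOF OF LEMMA 1

Put $a_{t,i}=\langle g_{t,i},x_t-\theta_t\rangle$ and $e_{t,i}=\langle g_{t,i},\theta_t-z\rangle$. By convexity, $T(f_i(\bar x)-f_i(z))\le\sum_t(a_{t,i}+e_{t,i})$. Hence

$$T\,V_D(\bar x,z)\le\operatorname{top}\Big(\sum_ta_t\Big)+\Big\|\sum_te_t\Big\|_\infty. \tag{10}$$

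By the KKT conditions, (4) maximizes $\langle w,U\rangle-\psi(w)$ over $P$, where $\psi(w)=\sum_i(w_i\log(nw_i)-w_i)$. On $P$, the function $\psi$ takes values in $[-1,\log n]$ and is $1$-strongly convex in $\ell_1$. The maximum value $\Psi(U)$ therefore satisfies

$$\Psi(U+u)\le\Psi(U)+\langle w(U),u\rangle+\tfrac12\|u\|_\infty^2$$

(see Shalev-Shwartz, 2012). Summing this with $u=a_t/\sqrt T$ gives

$$\operatorname{top}\Big(\sum_ta_t\Big)\le\sum_t\langle G_t,x_t-z\rangle-\sum_t\langle G_t,\theta_t-z\rangle+\sqrt T(1+\log n)+\frac{\sum_t\|a_t\|_\infty^2}{2\sqrt T}. \tag{11}$$

The noise $\zeta$ is independent of $\theta$, and hence of $z$. Expanding $\|x_{t+1}-z\|^2$ and using $\|G_t\|\le1$, we obtain

$$\mathbb E\sum_t\langle G_t,x_t-z\rangle\le\frac1{2\eta}+\frac{\eta T(1+d\sigma^2)}2=\sqrt{T(1+d\sigma^2)}.$$

Given $\zeta$, the vectors $g_{t,i}$ and $G_t$ are functions of $\theta_1,\dots,\theta_{t-1}$ with norm at most $1$. Apply (3) to scalar multiples of them. It shows that $\sum_te_{t,i}$ and $\sum_t\langle G_t,\theta_t-z\rangle$ are centered and sub-Gaussian with variance proxy $T$. It also shows that each $e_{t,i}$ is sub-Gaussian with variance proxy $1$. Consequently,

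$$\mathbb E\Big\|\sum_te_t\Big\|_\infty\le\sqrt{2T\log(2n)},\qquad \mathbb E\|a_t\|_\infty^2\le2+2\,\mathbb E\|e_t\|_\infty^2=O(\log(2n)).$$

Substitute these bounds into (10) and (11), and divide by $T$. ∎

### A.3 PROOF OF LEMMA 2

Completing the square gives

$$Z_D\,q_D(\theta)=\max_{\nu,y}\exp\Big(-\tfrac12\sum_t\|\theta_t-z_\nu\|^2-\beta\Phi_D(y)-BQ_D(\nu,y)\Big).$$

The maximizer at $\theta$ is also a candidate at $\theta-v$, where $v=(v_1,\dots,v_T)$. Hence

$$q_D(\theta)\exp\sum_t\Big(\langle v_t,\theta_t-z(\theta)\rangle-\tfrac12\|v_t\|^2\Big)\le q_D(\theta_1-v_1,\dots,\theta_T-v_T).$$

Integrate the right side over $\theta_T$, then over $\theta_{T-1}$, and so on. Each integration is a translation, because $v_t$ depends only on earlier coordinates. The integral is therefore $1$. ∎

### A.4 PROOF OF LEMMA 3

We need two auxiliary lemmas. The second is the standard stochastic gradient argument.

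**Lemma 4.** *If $x\in X$ and $V_D(x,y)\le\alpha+e$ with $e\ge0$, then $\operatorname{dist}(x,K_y)\le e/\alpha$.*

*Proof.* By convexity and $V_D(y,y)=0$, the point $y+\frac\alpha{\alpha+e}(x-y)$ lies in $K_y$. Its distance from $x$ is at most $e/\alpha$. ∎

It follows that $\operatorname{dist}(x,K_y)$ is continuous in $y$. It also follows that replacing one record changes this distance by at most $1/(\alpha m)$.

**Lemma 5.** *Let $x,\tilde y\in X$ with $\|x-\tilde y\|\le r$. There is a random sequence of $T$ steps of size $h=r/\sqrt T$, starting at $x$ and ending at $x'$, such that*

$$\mathbb E\,V_D(x',\tilde y)\le r/\sqrt T,\qquad \mathbb E\|x'-x\|\le3r,$$

*and each record is used at most $T/m$ times in expectation.*

*Proof.* Let $x^+$ be the result of a step from $x$ with index $i$. Optimality of $x^+$, followed by the Lipschitz bound, gives

$$\begin{aligned}\|x^+-\tilde y\|^2&\le\|x-\tilde y\|^2-2h\big(f_i(x^+)-f_i(\tilde y)\big)-\|x^+-x\|^2\\&\le\|x-\tilde y\|^2-2h\big(f_i(x)-f_i(\tilde y)\big)+h^2.\end{aligned}$$

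Let $x^0=x$. At $x^t$, choose $w\in P$ attaining $V_D(x^t,\tilde y)$. Use index $i$ with probability $w_i$, and the idle index otherwise. Then

$$\mathbb E\|x^{t+1}-\tilde y\|^2\le\mathbb E\|x^t-\tilde y\|^2-2h\,\mathbb E\,V_D(x^t,\tilde y)+h^2.$$

Summing yields $\frac1T\sum_{t<T}\mathbb E\,V_D(x^t,\tilde y)\le r/\sqrt T$. Since $V_D\ge0$, it also yields $\mathbb E\|x^t-\tilde y\|^2\le2r^2$ for $t\le T$. Stop at a uniform time in $\{0,\dots,T-1\}$ and idle afterwards. ∎

**Step 1: a likely event.** Fix neighboring $D,D'$. Let $\mathcal E$ be the set of all endpoints under either dataset. It contains $0$, and $|\mathcal E|\le2(n+1)^{JT}\le2\cdot2^{J^2T}$. Let $\mathcal G$ be the event that

$$\Big\langle\sum_t\theta_t,\ p-p'\Big\rangle\le4TJ\,\|p-p'\|\qquad\text{for all }p,p'\in\mathcal E.$$

For a fixed unit vector $v$, Lemma 2 and $\|z\|\le1$ give

$$\Pr\Big(\Big\langle\sum_t\theta_t,v\Big\rangle>T+3TJ\Big)\le e^{-9TJ^2/2}.$$

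By a union bound, $\mathcal G$ fails with probability at most $2^{-J}$ under each of $q_D$ and $q_{D'}$.

The function $\frac T2\|z\|^2$ is $T$-Lipschitz on $X$. So on $\mathcal G$, any jointly distributed $p,p'\in\mathcal E$ satisfy

$$|\ell_\theta(\mathbb Ep)-\ell_\theta(\mathbb Ep')|\le B\,\mathbb E\|p-p'\|. \tag{12}$$

In Steps 2–4, fix $\theta\in\mathcal G$ and let $(\nu,y)$ be the maximizer in (8) for $D$.

**Step 2: the maximizer has small cost.** Compare $(\nu,y)$ with the all-idle path and a minimizer of $\Phi_D$. That pair has $\ell_\theta=0$ and $Q_D\le32J$. By (12), $\ell_\theta(z_\nu)\le B$. Therefore $\beta(\Phi_D(y)-\Phi_D^*)+BQ_D(\nu,y)\le33BJ$, which gives

$$\Phi_D(y)\le\Phi_D^*+33\alpha,\qquad \max_iu_i(\nu)\le33J\sqrt T/m. \tag{13}$$

**Step 3: the paths approach $K_y$.** We claim that every path in the support of $\nu$ has $\operatorname{dist}(p_j,K_y)\le2^{-j}$ for all $j$.

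Suppose a path of mass $\kappa>0$ first violates this at level $j$. Then $\operatorname{dist}(p_j,K_y)>r_j/2$, and some $\tilde y\in K_y$ is within $r_j$ of $p_{j-1}$. Replace level $j$ of this path by the random sequence of Lemma 5 aimed at $\tilde y$, and make all later levels idle.

Let $p'$ be the new endpoint. Since $V_D(p',y)\le\alpha+V_D(p',\tilde y)$, Lemmas 4 and 5 give

$$\mathbb E\operatorname{dist}(p',K_y)\le\frac{r_j}{\alpha\sqrt T}=\frac{r_j}{4J}.$$

Write $\Delta=\|p_J-p_{j-1}\|$. The three parts of (7) change as follows.

- The distance terms lose more than $16\kappa r_j$ and gain at most $8\kappa r_j$.
- The displacement terms lose at least $\kappa\Delta$ and gain at most $3\kappa r_j$.
- Each $u_i$ grows by at most $\kappa r_j\sqrt T/m$, so the last term gains at most $\kappa r_j$.

Thus $Q_D$ falls by more than $\kappa(\Delta+4r_j)$. By (12), $\ell_\theta(z_\nu)$ falls by at most $B\kappa(\Delta+3r_j)$. The objective in (8) strictly increases, which contradicts optimality and proves the claim.

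Since $K_y$ is convex, $\operatorname{dist}(z_\nu,K_y)\le2^{-J}\le\alpha$, so $V_D(z_\nu,y)\le2\alpha$. With (1) and (13), this gives $\Phi_D(z_\nu)\le\Phi_D^*+35\alpha$ on $\mathcal G$. The complement of $\mathcal G$ adds at most $2^{-J}\le\alpha$ to the expectation. This proves the utility statement.

**Step 4: sensitivity.** Let $D$ and $D'$ differ in record $i$. Obtain $\nu'$ from $\nu$ by replacing every occurrence of $i$ with the idle index.

A step of size $h$ is non-expansive and moves its argument by at most $h$. So on each path, every $p_j$ moves by at most the total size of the deleted steps. The mean of this total is $u_i(\nu)$. The usage term in (7) does not increase.

Use $(\nu',y)$ as a candidate for $D'$. By (1), (12) and Lemma 4,

$$L_D(\theta)-L_{D'}(\theta)\le B\,u_i(\nu)+\frac\beta m+B\Big(34J\,u_i(\nu)+\frac{32J}{\alpha m}\Big).$$

By (13) and (6), the right side is at most $6000J^3T^{3/2}/m\le\epsilon/4$. The event $\mathcal G$ is symmetric in $D$ and $D'$, so $|L_D-L_{D'}|\le\epsilon/4$ on $\mathcal G$.

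**Step 5: privacy.** Let $\delta_0=2^{-J}$. Integrating over $\mathcal G$ gives $(1-\delta_0)Z_{D'}\le e^{\epsilon/4}Z_D$. For any event $E$, it follows that

$$(1-\delta_0)\,q_D(E\cap\mathcal G)\le e^{\epsilon/2}q_{D'}(E).$$

Hence $q_D(E)\le e^{\epsilon/2}q_{D'}(E)+2\delta_0$, and $2\delta_0\le\delta/2$. ∎

### A.5 PROOF OF THEOREM 3

**Privacy.** Let $D,D'$ differ in record $i$. Fix $\theta$ and the noisy gradients released before step $t$. Then $x_t$ is the same under both datasets, as are the scores and gradients of all other records.

Let $\lambda\le\lambda'$ be the two normalizers in (4), with weights $w$ and $w'$. If $\lambda=\lambda'$, only the $i$-th term of $G_t$ changes, by at most $2/m$. If $\lambda<\lambda'$, then $\sum_kw_k=1\ge\sum_kw_k'$ and $w_k'\ge w_k$ for all $k\ne i$. Hence $\sum_{k\ne i}|w_k'-w_k|\le w_i-w_i'$, and

$$\|G_t-G_t'\|\le(w_i-w_i')+w_i+w_i'\le2/m.$$

We use the following result of Bun & Steinke (2016). An adaptive sequence of $T$ Gaussian mechanisms with sensitivity $s$ and variance $\sigma^2$ is $(\rho+2\sqrt{\rho\log(1/\delta')},\delta')$-DP for every $\delta'\in(0,1)$, where $\rho=Ts^2/(2\sigma^2)$.

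Here $\rho=\epsilon^2/(32\log(2/\delta))$, so the second stage is $(\epsilon/2,\delta/2)$-DP for every $\theta$. Composition with Lemma 3 gives $(\epsilon,\delta)$-DP. The second stage never reads the attributes, so for attribute-DP it is post-processing even when $\sigma=0$.

**Utility.** By (1) and Lemmas 1–3,

$$\mathbb E\,\Phi_D(\bar x)\le\mathbb E\,\Phi_D(z)+\mathbb E\,V_D(\bar x,z)\le\Phi_D^*+36\alpha+O\Big(\frac J{\sqrt T}+\sigma\sqrt{\frac dT}\Big).$$

Finally, $\alpha=4J/\sqrt T=O(J^2N^{-1/3})$ and $\sigma\sqrt{d/T}=8\sqrt{d\log(2/\delta)}/N$. ∎

## B ALGORITHM

**Algorithm 1** Advised Sampling

**Input:** dataset $D$, monotone criterion $\Phi$, group size $m$, privacy parameters $(\epsilon,\delta)$.

1. Set $J,T,\alpha,B,\beta$ by (6), and $\sigma$ as in Theorem 3. If $T=0$, return $0$.
2. Draw the advice $(\theta_1,\dots,\theta_T)\sim q_D$.
3. Set $x_1=0$ and $U_1=0$.
4. For $t=1,\dots,T$, compute the weights by (4) and update $x_t$ and $U_t$ by (5).
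5. Return $\bar x=\frac1T\sum_{t=1}^Tx_t$.
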